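# Chebyshev Bounds for Convex Sets under Product Moments: The Sharp Threshold of Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best upper bound on $P(X\in S)$ for a closed convex set $S\subseteq R^m$, given the moments of $X$ up to a fixed order $n$. These moments are those of $m$ independent, identically distributed variables with a positive definite Hankel matrix, for example normal variables. For $n=2$, one convex program gives the bound exactly.

For every $n\ge4$ we determine how well the bound can be approximated in polynomial time, including the leading constant. Unless $P=NP$, the best ratio is $(\lambda+o(1))m^{\lfloor n/4\rfloor}$ as $m\to\infty$. This is asymptotically the reciprocal of the largest atom that the moments allow at the mean. For $n=4$, $1/\lambda=\text{kurtosis}-\text{skewness}^2-1$.

A closed formula in the distance from the mean to $S$ attains this ratio. Lowering $\lambda$ is NP-hard for polytopes with $O(m)$ facets. Unconditionally, it requires degree $\Omega(m)$ in the sum of squares hierarchy, and exponentially many queries when $S$ is given by a separation oracle. Under normal moments, hardness of order $m^{\lfloor n/4\rfloor}$ also holds for multivariate tail probabilities and for worst-of options.

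## 1 Introduction.

We ask how much of the information in higher moments an efficient algorithm can turn into a probability inequality.

Suppose that $X$ has mean zero and identity covariance, and that the closed convex set $S$ lies at distance $d$ from the origin. The optimal bound on $P(X\in S)$ is then $1/(1+d^2)$. This goes back to Marshall and Olkin [16]. Popescu and Bertsimas [18, Theorem 4(b)] put it in this form and observe that it gives a polynomial time algorithm. They also argue that the problem becomes NP-hard with higher moments [18, Theorem 5(b)]. That argument treats the moments as part of the input and concerns exact optimization, so it leaves three questions:

**(Q1)** *Is the problem still hard when the moments are fixed in advance, and are as simple as those of a normal vector?*

**(Q2)** *How close to the optimal bound can an efficient algorithm come?*

**(Q3)** *Do semidefinite relaxations have a better guarantee than a formula in $d$?*

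**General Problem.** Fix $n\ge4$ and put $k=\lfloor n/2\rfloor$, $j=\lfloor n/4\rfloor$. Fix numbers $\mu_0=1,\ \mu_1=0,\ \mu_2=1,\ \mu_3,\dots,\mu_n$. We assume throughout that the Hankel matrix $(\mu_{r+s})_{r,s=0}^k$ is positive definite. A random vector $X$ in $R^m$ is *feasible* if

$$E[X_1^{\alpha_1}\cdots X_m^{\alpha_m}]=\mu_{\alpha_1}\cdots\mu_{\alpha_m}\qquad\text{whenever }\alpha_1+\dots+\alpha_m\le n .$$

Its coordinates need not be independent. The optimal bound is

$$Z(S)=\sup\{P(X\in S):\ X\text{ feasible}\}.$$

By an affine change of variables, this covers the moments of every nondegenerate multivariate normal law. An algorithm has *ratio* $\rho$ if it returns a number between $Z(S)$ and $\rho Z(S)$.

**Moment bounds.** The duality theory of these problems is due to Isii [12] and Karlin. Bertsimas and Popescu [3] state NP-hardness for $n\ge4$, again with variable moments. They and Lasserre [15] give hierarchies of semidefinite relaxations. Kuhn, Shafiee and Wiesemann [14] survey later work. We know of no earlier inapproximability result for $Z(S)$ with fixed moments.

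A related literature asks how large $n$ must be, as a function of $m$, for normal moments to nearly determine the probability of every convex set. See Gollakota, Klivans and Kothari [8], and Klivans, Stavropoulos and Vasilyan [13]. Here $n$ is fixed and the question is computational.

**Complexity.** Our lower bounds are related to maximizing the Euclidean norm over a convex set. Bertsimas, Doan, Natarajan and Teo [2] use that problem to prove exact NP-hardness of a two-stage moment model. Brieden [4] excludes constant ratios for it over polytopes, unless $P=NP$. Brieden et al. [5] obtain oracle lower bounds by hiding distant points outside a ball, an idea we reuse.

For moment bounds a single distant point is not enough. The set must either be small or carry an entire distribution with the prescribed moments. We arrange this with random cubature formulas, studied by Hayakawa, Oberhauser and Lyons [11].

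**Contributions.**

1. In Section 2 we define a constant $\lambda>0$ that depends only on $n$ and the given moments. It equals
$$\frac1{j!\,(\mu_4-\mu_3^2-1)^j}$$
when $k$ is even, and also when the odd moments vanish. For normal moments, $\lambda=1/(2^jj!)$.

2. In Section 3 we show that $1/(1+d^2)$, capped by Markov's inequality, has ratio $(\lambda+o(1))m^j$. For sets at distance $d$, its ratio is $O\big((1+m/(1+d)^4)^j\big)$.

3. In Section 4 we show that the first guarantee has the optimal constant, and the second the optimal order, unless $P=NP$. In fact, for polytopes containing the mean, it is NP-hard to distinguish the two extremes $Z(S)=1$ and $Z(S)\le(1+\eta)Z(\{0\})$. We derive applications in probability and finance. We then prove the same threshold unconditionally for sum of squares relaxations of sublinear degree, and for algorithms that make subexponentially many separation queries.

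## 2 Product Moments. Feasibility and Duality

This section collects the tools used for both the upper and the lower bounds. We write $|x|$ for the Euclidean norm. Constants $C,c>0$ may change from line to line and never depend on $m$.

### 2.1 A Reference Distribution and the Dual Problem.

A nonnegative univariate polynomial is a sum of squares. The Hankel condition therefore places $(\mu_1,\dots,\mu_n)$ in the interior of the convex hull of the curve $(t,\dots,t^n)$. It is then interior to the hull of finitely many rational points of the curve.

Hence we can fix a law $\nu$ with these moments, supported on finitely many rationals, at least $n+1$ in number. Let $R\ge1$ be an integer such that the support lies in $[-R,R]$.

Let $\xi$ have law $\nu^m$. For a polynomial $f$, write $Ef=E[f(\xi)]$ and $\|f\|=(Ef^2)^{1/2}$. If $\deg f\le n$, then $Ef=E[f(X)]$ for every feasible $X$. No nonzero polynomial of degree at most $n$ vanishes on the support of $\xi$. Thus the multivariate moment vector is also interior to the set of moment vectors, and the following applies.

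**Result 1 (Strong duality, Isii [12])** *For an interior moment vector and a Borel set $S$,*
$$Z(S)=\inf\{Ep:\ \deg p\le n,\quad p\ge0\text{ on }R^m,\quad p\ge1\text{ on }S\}.$$

A nonnegative polynomial has even degree, so only degrees up to $2k$ occur. The same remark shows that, for interior data on $R^m$, third moments add nothing to second moments. This is why we start at $n=4$, as in [3], rather than at $n=3$, as in [18].

Let $\mathcal P_m$ be the set of nonnegative polynomials with $\deg p\le2k$ and $Ep=1$. Result 1 gives

$$1/Z(\{x\})=\max_{p\in\mathcal P_m}p(x).\tag{1}$$

**Result 2 (Hypercontractivity; see [17, Chapter 10])** *There is a constant $C=C(n,\nu)$ such that $\|f\|\le C\,E|f|$ for every polynomial $f$ of degree at most $n$, in any number of variables.*

In particular, $\|p\|\le C$ on $\mathcal P_m$.

### 2.2 Feasible Distributions with Small Support.

Call a finite set $V\subset R^b$ a *design* if some feasible vector in $R^b$ takes all its values in $V$. The next statement is essentially in [11]. We include a short proof.

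**Proposition 1** *A set of $b\binom{b+n}{n}$ independent samples from $\nu^b$ is a design with probability tending to one as $b\to\infty$.*

**Proof:** Let $f\ne0$ have degree at most $n$ and $Ef=0$. Then
$$\tfrac12E|f|=E\max(f,0)\le\|f\|\,P(f(\xi)\ge0)^{1/2}.$$
By Result 2, the set $\{f\ge0\}$ has probability at least some $c>0$.

These sets form a class of VC dimension at most $\binom{b+n}n$. By the $\varepsilon$-net theorem [10], a sample of size $O(c^{-1}(D\log(2/c)+\log(1/\beta)))$ meets every set of probability at least $c$ in a class of VC dimension $D$, except with probability $\beta$. So, with probability tending to one, no such $f$ is negative on the whole sample. By separation, the prescribed moment vector is then a convex combination of the moment vectors of the sample points. □

### 2.3 The Constant $\lambda$.

Let $\pi_0,\dots,\pi_{2k}$ be the orthonormal polynomials of $\nu$, with positive leading coefficients. Thus
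$$\pi_2(t)=(t^2-\mu_3t-1)/\sqrt\tau,\qquad \tau=\mu_4-\mu_3^2-1>0 .$$
Put
$$w_r(x)=m^{-1/2}\sum_{i=1}^m\pi_r(x_i),\qquad r=1,\dots,2k.$$
By the central limit theorem, $w(\xi)$ converges in law, and with all its moments, to a standard normal vector $G$. We give the variable $w_r$ weight $r$. A polynomial of weighted degree at most $2k$ in $w$ has degree at most $2k$ in $x$.

Let $\mathcal Q$ be the compact set of nonnegative polynomials $q(w_2,\dots,w_{2k})$ of weighted degree at most $2k$ with $E[q(G)]=1$. The ordinary degree of such a $q$ is even and at most $k$, hence at most $2j$. Its homogeneous part $q^*$ of degree $2j$ is therefore nonnegative.

If $k$ is even, $q^*$ is a multiple of $w_2^{2j}$. If $k$ is odd, it may also involve $w_2^{2j-1}w_3$, $w_2^{2j-2}w_3^2$ and $w_2^{2j-1}w_4$. The last of these cannot occur, because $q^*$ is nonnegative and affine in $w_4$. So $q^*$ depends only on $w_2$ and $w_3$.

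**Definition 1** $\displaystyle\lambda=\max_{q\in\mathcal Q}q^*(\pi_2(0),\pi_3(0))$.

The value $\pi_3(0)$ matters only when $k$ is odd. In that case $n\ge6$, so the given moments determine it.

The next proposition evaluates $\lambda$, and bounds the probability of the sets
$$K_\varepsilon=\{x\in[-R,R]^m:\ |x|\le\varepsilon\sqrt m\}.$$

**Proposition 2**

**(a)** *We have $\tau^{-j}\le j!\,\lambda\le(\tau^{-1}+\pi_3(0)^2)^j$. The first inequality is an equality if $k$ is even, or if $k$ is odd and $\mu_3=\mu_5=0$.*

**(b)** *For every $\eta>0$, every sufficiently small $\varepsilon>0$, and all large $m$,*
$$Z(K_\varepsilon)\le Z(3K_\varepsilon)\le\frac{1+\eta}{\lambda m^j}.$$

**Proof:**

**(a)** Let $H_j$ be the monic Hermite polynomial of degree $j$. The choice $q=H_j(w_2)^2/j!$ gives the first inequality.

A nonnegative univariate polynomial of degree at most $2j$, whose coefficient of $t^{2j}$ is $a$, has normal expectation at least $j!\,a$. To see this, write it as a sum of squares and expand in Hermite polynomials. Apply this on all lines parallel to a unit vector $u$ of the $(w_2,w_3)$-plane. We get $q^*(u)\le1/j!$ for every $q\in\mathcal Q$.

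This proves the second inequality, and the choice $u=(1,0)$ settles even $k$. If $\mu_3=\mu_5=0$, then $\pi_3$ is proportional to $t^3-\mu_4t$, so $\pi_3(0)=0$.

**(b)** Let $q$ attain $\lambda$ and put $p(x)=q(w(x))$. Then $p\ge0$, $\deg p\le2k$ and $Ep\to1$.

The $\pi_r$ are Lipschitz on $[-3R,3R]$, and $m^{-1}\sum_i|x_i|\le3\varepsilon$ on $3K_\varepsilon$. Hence $w_r(x)/\sqrt m=\pi_r(0)+O(\varepsilon)$ on that set, and there
$$p(x)\ge(\lambda-C\varepsilon-o(1))\,m^j.$$
Markov's inequality completes the proof. □

## 3 An Efficient Bound and its Ratio

Fix an integer $A_0\ge(2k)!\,\mu_{2k}$ and define

$$B(d)=\min\left(\frac1{1+d^2},\ \frac{A_0}{d^{2k}}\right),\qquad B(0)=1.$$

For a rational polyhedron, $d^2$ is the value of a convex quadratic program, so $B(d)$ is computable in polynomial time.

To bound its ratio, we show that a feasible distribution can put a large atom at the point of $S$ nearest to the origin. By (1), this requires an estimate for all nonnegative polynomials, including those that are not sums of squares.

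**Theorem 1** *Let $S\subseteq R^m$ be nonempty, closed and convex, at distance $d$ from the origin.*

**(a)** *For every $m\ge1$,*
$$Z(S)\le B(d)\le C\left(1+\frac m{(1+d)^4}\right)^jZ(S).$$

**(b)** *Uniformly in $S$, as $m\to\infty$,*
$$B(d)\le(\lambda+o(1))\,m^jZ(S).$$
*Moreover, $1/Z(\{0\})=(\lambda+o(1))m^j$.*

**Proof:**

**(a)** Write the nearest point of $S$ as $dv$, with $|v|=1$. If $d>0$, then $S\subseteq\{x:v'x\ge d\}$, and the one-sided Chebyshev inequality gives $Z(S)\le1/(1+d^2)$.

Expand $E(v'\xi)^{2k}$ according to the partition of the $2k$ factors into equal indices. Partitions with a singleton contribute zero. Every other partition contributes at most $\mu_{2k}$, by Hölder's inequality and $\sum_i|v_i|^r\le1$ for $r\ge2$. Thus $E(v'\xi)^{2k}\le A_0$, and Markov's inequality gives $Z(S)\le B(d)$.

For the other direction we first bound derivatives. Let $\deg f\le2k$, and let $\hat f(\alpha)$ be its coefficients in the orthonormal basis $\prod_i\pi_{\alpha_i}(x_i)$. For $r\ge1$, the operator $\partial^r$ is bounded on univariate polynomials of degree at most $2k$, and annihilates constants. Hence
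$$\|\partial_i^rf\|^2\le C\sum_{\alpha:\,\alpha_i>0}\hat f(\alpha)^2 .$$
Each $\alpha$ has at most $2k$ nonzero entries. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_iu_i\,\partial_i^rf\Big\|\le C\,|u|\,\|f\|\qquad\text{for all }u\in R^m.\tag{2}$$

Let $\kappa_r$ be the cumulants of $\nu$. Write $\partial_v=\sum_iv_i\partial_i$ and $\Delta=\sum_i\partial_i^2$, and define
$$L=-\sum_{r=2}^{2k}\frac{\kappa_r}{r!}\sum_{i=1}^m\partial_i^r=-\frac12\Delta+(\text{terms of higher order}).$$
By (2), $\partial_v$ has norm at most $C$, while $\Delta$ and $L$ have norm at most $C\sqrt m$.

Taylor's formula gives $E[f(x+\xi)]=(e^{-L}f)(x)$, where the series terminates. Taking $f=e^Lp$ with $p\in\mathcal P_m$, we obtain

$$p(tv)=\sum_{a+2l\le2k}\frac{t^a}{a!\,l!}\,E[\partial_v^aL^lp],\qquad\big|E[\partial_v^aL^lp]\big|\le Cm^{l/2}.\tag{3}$$

We next use nonnegativity. The homogeneous part $p_{2k}$ of degree $2k$ of $p$ is nonnegative. Let $G_W$ be standard normal on a subspace $W$, and let $\Delta_W$ be the Laplacian of $W$. Then $E[p_{2k}(G_W)]=\Delta_W^kp/(2^kk!)$. The choices $W=R^m$ and $W=v^\perp$ give

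$$\Delta^kp\ge0,\qquad(\Delta-\partial_v^2)^kp\ge0.\tag{4}$$

If $k$ is even, every term of (3) has $l\le2j$. If $k$ is odd, there is one further term, $-\Delta^kp/(2^kk!)$, which is nonpositive by (4). In both cases,
$$p(dv)\le C\sum_{l=0}^{2j}m^{l/2}(1+d)^{2k-2l}.$$
Since $B(d)\le C(1+d)^{-2k}$, it follows that

$$B(d)\,p(dv)\le C\left(1+\frac m{(1+d)^4}\right)^j.\tag{5}$$

Now apply (1) and $Z(S)\ge Z(\{dv\})$.

**(b)** Suppose the first assertion fails. Then there are $\eta>0$ and a sequence $m\to\infty$, with $p\in\mathcal P_m$, $v$ and $d$ depending on $m$, such that

$$B(d)\,p(dv)\ge(\lambda+\eta)m^j.\tag{6}$$

By (5), $d$ stays bounded. We pass to subsequences as needed.

*Step 1: removing the direction $v$.* Put
$$\gamma_a=\frac{E[\partial_v^aL^{2j}p]}{a!\,(2j)!\,m^j},\qquad a=0,1,2 .$$
These numbers are bounded. If $k$ is odd, let $\beta=\Delta^kp/(2^kk!\,m^j)$. If $k$ is even, let $\beta=0$, and note that $\gamma_1=\gamma_2=0$. By (3),

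$$m^{-j}p(tv)=(\gamma_0-\beta)+\gamma_1t+\gamma_2t^2+o(1),\tag{7}$$

where the error is a polynomial in $t$ whose coefficients tend to zero. Since $p(0)\ge0$ and $\beta\ge0$, the number $\beta$ is bounded too.

We claim that $\beta\ge\gamma_2-o(1)$. Only $k=2j+1$ needs proof. Expanding the second inequality in (4), and using the operator bounds, gives
$$\Delta^kp\ge k\,\Delta^{2j}\partial_v^2p-Cm^{j-1/2}.$$
For reasons of degree, $\partial_v^2L^{2j}p=2^{-2j}\Delta^{2j}\partial_v^2p$. Dividing the last display by $2^kk!\,m^j$ proves the claim.

Along a subsequence, (7) converges to a nonnegative polynomial $f_0+f_1t+f_2t^2$. By the claim, $f_0+f_2\le\lim\gamma_0$. For $t\ge0$, nonnegativity gives
$$f_0+f_1t+f_2t^2\le(\sqrt{f_0}+t\sqrt{f_2})^2\le(f_0+f_2)(1+t^2).$$
Since $B(d)\le1/(1+d^2)$, inequality (6) forces $\lim\gamma_0\ge\lambda+\eta$.

*Step 2: bounding $\gamma_0$.* The number $\gamma_0$ does not involve $v$, and is unchanged when the variables of $p$ are permuted. We may therefore average over permutations and assume that $p$ is symmetric.

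A symmetric polynomial is a polynomial in the power sums. Thus $p=q_m(w_1,\dots,w_{2k})$, where $q_m$ has weighted degree at most $2k$. Since $\|p\|\le C$ and the moments of $w(\xi)$ converge to those of $G$, the coefficients of $q_m$ are bounded. Let $q_\infty$ be a subsequential limit.

Then $E[q_\infty(G)]=1$. Convergence in law gives $q_\infty(G)\ge0$ almost surely, so $q_\infty\ge0$ everywhere. Consequently,
$$q(w_2,\dots,w_{2k})=E[q_\infty(G_1,w_2,\dots,w_{2k})]$$
belongs to $\mathcal Q$.

It remains to compute the action of $L$ in the variables $w$. Let $g$ have weighted degree at most $2k$. By the chain rule, $\partial_i^r[g(w)]$ is a sum of terms
$$m^{-h/2}\,\frac{\partial^hg}{\partial w_{s_1}\cdots\partial w_{s_h}}(w)\ \psi(x_i),\qquad1\le h\le r.$$
Here $\psi$ is a fixed polynomial of degree at most $s_1+\dots+s_h-r$, and $\psi=\pi_{s_1}^{(r)}$ when $h=1$. Only terms with $s_1+\dots+s_h\le2k$ occur. Also,
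$$\sum_i\psi(x_i)=m\,E\psi+\sqrt m\sum_{s\ge1}E[\psi\pi_s]\,w_s .$$
Therefore
$$m^{-1/2}L[g(w)]=(Tg)(w)+O(m^{-1/2}),\qquad T=\sum_sa_s\frac{\partial}{\partial w_s},\qquad a_s=E[L_1\pi_s],$$
where $L_1$ is the operator $L$ in one variable. The error is a linear operator of norm $O(m^{-1/2})$ on the fixed finite-dimensional space of such $g$.

We have $a_1=0$. For $s=2,3$ we have $L_1^2\pi_s=0$, so $\pi_s(0)=E[e^{L_1}\pi_s]=a_s$. Iterating $2j$ times gives
$$\lim\gamma_0=\frac{E[(T^{2j}q_\infty)(G)]}{(2j)!}=\frac{T^{2j}q}{(2j)!}=q^*(\pi_2(0),\pi_3(0))\le\lambda.$$
This contradicts Step 1 and proves the first assertion.

For $S=\{0\}$, it gives $1/Z(\{0\})\le(\lambda+o(1))m^j$. Proposition 2(b) gives the reverse inequality. □

## 4 Lower Bounds. Hardness and Relaxations.

We now construct convex sets for which it is difficult to tell whether they carry a feasible distribution or lie inside $K_\varepsilon$. Constants in this section may depend on the accuracy parameters $\eta$ and $\varepsilon$.

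### 4.1 From Constraint Systems to Polytopes.

A *constraint system* has variables with values in a finite alphabet $\Sigma$. Each constraint $e$ involves between one and three distinct variables, and accepts a nonempty set $\Sigma_e$ of assignments to them. Every variable occurs in at least one and at most $h$ constraints. The *value* of the system is the largest fraction of constraints that one assignment satisfies.

We represent different local assignments by nearly orthogonal designs. All designs carry the same moments, so the moments reveal nothing about the assignment, while linear inequalities can still enforce consistency.

**Proposition 3** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. For fixed $\Sigma$ and $h$, a constraint system can be converted in polynomial time into a rational polytope $S\subseteq[-R,R]^m$ with $O(m)$ inequalities and the origin in its interior. The dimension $m$ is a fixed multiple of the number of constraints, and:*

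**(a)** *If the value is $1$, then some feasible $X$ lies in $S$ almost surely.*

**(b)** *If the value is at most $\delta$, then $S\subseteq K_\varepsilon$.*

**Proof:** Put $\theta=\varepsilon^2/4$ and $\delta=2\theta^4/R^8$.

For each $a\in\Sigma\cup\Sigma^2\cup\Sigma^3$, independently sample a set $V_a\subset R^b$ as in Proposition 1. By Hoeffding's inequality, two independent samples have inner product above $\theta b$ with probability at most $\exp(-\theta^2b/(2R^4))$. The number of pairs is polynomial in $b$. So, for a large constant $b$, we can fix rational designs $V_a\subseteq[-R,R]^b$ such that

$$v'\tilde v\le\theta b\qquad\text{for all }v\in V_a,\ \tilde v\in V_{\tilde a},\ a\ne\tilde a.\tag{8}$$

A point $x\in R^m$ consists of one block $x_e\in R^b$ for each constraint $e$. For a variable $u$ of $e$ and a symbol $\sigma\in\Sigma$, let
$$W_{e,u,\sigma}=\{0\}\ \cup\bigcup_{a\in\Sigma_e:\ a_u=\sigma}V_a .$$
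Define
$$Q_u=\operatorname{conv}\ \bigcup_{\sigma\in\Sigma}\ \prod_{e\ni u}W_{e,u,\sigma},\qquad S=\{x:\ (x_e)_{e\ni u}\in Q_u\text{ for every }u\}.$$

Each $Q_u$ belongs to a fixed finite list of rational polytopes. We describe $S$ by their facet inequalities, of which there are $O(m)$ in total.

A design carries a law with mean zero and identity covariance, so its convex hull has the origin in its interior. For each of its blocks, $Q_u$ contains a design in that block with zeros elsewhere. Hence the origin is interior to every $Q_u$, and to $S$.

**(a)** Let $a(e)$ be the restriction to $e$ of a satisfying assignment. Draw the blocks $X_e$ independently, each from a feasible law on $V_{a(e)}$. Then $X$ is feasible and lies in $S$.

**(b)** Let $x\in S$. For each variable $u$, membership in $Q_u$ provides a probability vector $(\omega_{u,\sigma})_{\sigma\in\Sigma}$ such that
$$x_e=\sum_\sigma\omega_{u,\sigma}\,y_{e,u,\sigma},\qquad y_{e,u,\sigma}\in\operatorname{conv}W_{e,u,\sigma},\qquad\text{for all }e\ni u .$$

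Call $e$ *heavy* if $|x_e|^2\ge2\theta b$. The block $x_e$ is a convex combination of $0$ and points of the designs $V_a$ with $a\in\Sigma_e$. So, if $e$ is heavy, there are $a\in\Sigma_e$ and $v\in V_a$ with $v'x_e\ge|x_e|^2$. For every variable $u$ of $e$, (8) gives
$$2\theta b\le v'x_e\le\omega_{u,a_u}R^2b+\theta b .$$
Thus $\omega_{u,a_u}\ge\theta/R^2$.

Now assign the variables independently, with laws $\omega_u$. Each heavy constraint is satisfied with probability at least $(\theta/R^2)^3$. The fraction of heavy constraints is therefore at most $\delta R^6/\theta^3$, and
$$\frac{|x|^2}m\le2\theta+\frac{\delta R^8}{\theta^3}=\varepsilon^2.\qquad\square$$

### 4.2 The Complexity of Approximate Bounds.

We use the PCP theorem [1] and parallel repetition [19], in the bounded occurrence form of Feige [6].

**Result 3** *For every $\delta>0$ there are $\Sigma$ and $h$ for which it is NP-hard to distinguish constraint systems of value $1$ from those of value at most $\delta$, even with two variables per constraint.*

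**Theorem 2 (Optimality of the bound $B(d)$)**

**(a)** *Fix $\eta\in(0,1)$. For rational polytopes $S\subset R^m$ with $O(m)$ inequalities that contain the origin, it is NP-hard to distinguish*
$$Z(S)=1\qquad\text{from}\qquad Z(S)\le\frac{1+\eta}{\lambda m^j}.$$
*Unless $P=NP$, no polynomial time algorithm has ratio $(1-\eta)\lambda m^j$ for all large $m$.*

**(b)** *There is $c>0$ with the following property. Let $d_m\ge0$ be rational numbers computable in time polynomial in $m$. Unless $P=NP$, no polynomial time algorithm has ratio $c\,(m/(1+d_m)^4)^j$, for all large $m$, on polyhedra in $R^m$ at distance $d_m$ from the origin.*

Together with Theorem 1(a), part (b) locates the transition to a constant ratio at distances of order $m^{1/4}$, for every $n\ge4$.

**Proof:**

**(a)** Choose $\varepsilon$ by Proposition 2(b), then $\delta$ by Proposition 3, and then $\Sigma$ and $h$ by Result 3. Taking disjoint copies of a system makes $m$ large without changing the value. Proposition 3 now produces the two cases. An algorithm with the stated ratio returns at least $1$ in the first case and at most $1-\eta^2$ in the second.

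**(b)** Take $S\subset R^{m-1}$ from Proposition 3, with a small fixed $\varepsilon$. Put $d=d_m$ and $S'=S\times[d,\infty)$. This set is at distance $d$ from the origin.

Suppose the system has value $1$. By (1) and (3) in dimension one, some feasible scalar variable has an atom of mass at least $c(1+d)^{-2k}$ at $d$. Taking it independent of the vector in Proposition 3(a) gives $Z(S')\ge c(1+d)^{-2k}$.

Suppose the value is at most $\delta$. Since $\pi_2(0)\ne0$, we have $|w_2(x)|\ge c\sqrt m$ on $S$, as in the proof of Proposition 2(b). The polynomial
$$w_2(x)^{2j}(1+t^2)^{k-2j},\qquad(x,t)\in R^{m-1}\times R,$$
is nonnegative, has degree $2k$, and has bounded expectation. Hence $Z(S')\le Cm^{-j}(1+d)^{4j-2k}$.

The quotient of the two bounds is a constant multiple of $(m/(1+d)^4)^j$. □

**Applications in probability and finance.** With two moments, the optimal bound on a multivariate tail probability is given by a convex quadratic program [18, Corollary 1]. A worst-of call on $N$ stocks has a payoff that is linear on each of $2N$ polyhedra. Its optimal two-moment bound over $R^N$ is therefore computable in polynomial time [18, Theorem 3(b)]. Neither result extends to four moments, even approximately, unless $P=NP$.

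**Corollary 1** *Fix $n\ge4$. Given a rational vector $M$ and a rational positive definite matrix $\Gamma$, let $Y$ range over the random vectors in $R^N$ whose moments up to order $n$ are those of the normal law with mean $M$ and covariance $\Gamma$. There is $c>0$ such that each of the following is NP-hard to approximate with ratio $cN^j$, where $\ell$ and $K$ are part of the input:*

**(a)** *the tail bound $\ \sup P(Y_i\ge\ell\text{ for all }i)$;*

**(b)** *the option bound $\ \sup E[\max(0,\min_iY_i-K)]$.*

*This remains true when $Y$ is required to be nonnegative, on instances where that requirement is feasible.*

For (a) without the sign restriction, Theorem 1 shows that the order $N^j$ is exact.

**Proof:** Use the polytopes of Theorem 2(a) for normal moments, with $\eta=1/2$. Write $S=\{x:Ax\le\mathbf 1\}$, where $A$ has $N$ rows and $m<N\le Cm$. Put
$$\zeta=\frac1{N+R},\qquad\Gamma=AA'+\zeta^2I,\qquad M=s\mathbf 1,\qquad\ell=s-1-\zeta R,\qquad K=\ell-1,$$
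where $s$ is chosen below. The payoff $\phi(Y)$ in (b) dominates the indicator of the event in (a).

If $(X,U)$ is feasible in $R^{m+N}$, then

$$Y=M-AX+\zeta U\tag{9}$$

has the required moments. Conversely, every admissible $Y$ has this form. Indeed, let $H=[-A,\ \zeta I]$, and let $(X,U)$ be $H'\Gamma^{-1}(Y-M)$ plus an independent standard normal vector on $\ker H$. Its moments up to order $n$ are the same as if $Y$ were normal, so it is feasible.

Choose $s$ so that $K\ge0$ and (9) is nonnegative on $[-R,R]^{m+N}$. The law $\nu^{m+N}$ then shows that the nonnegative problem is always feasible.

If the system has value $1$, take $X$ from Proposition 3(a) and an independent $U$ with law $\nu^N$. Then $Y\ge0$ and the event in (a) is certain. Both bounds are at least $1$.

Suppose the value is at most $\delta$, and put $t=\max_i|U_i|$. Since $S$ is bounded, $\max_i(AX)_i\ge0$, so $\phi(Y)\le2+\zeta(R+t)$. If $t\le N$, then $\phi(Y)\le3$, and $\phi(Y)>0$ implies $X\in3S\subseteq3K_\varepsilon$. If $t>N$, then $\phi(Y)\le3(t/N)^{2k}$. Hence
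$$E[\phi(Y)]\le3Z(3K_\varepsilon)+3\mu_{2k}N^{1-2k}\le CN^{-j},$$
and both bounds are at most $CN^{-j}$. □

### 4.3 Semidefinite Programs and Separation Oracles.

For a polytope $S=\{x:\ell_i(x)\ge0\}$, let $Z_D(S)$ be the infimum in Result 1, with the condition "$p\ge1$ on $S$" replaced by

$$p-1\ \text{ is a finite sum of terms }\ g^2\prod_{i\in J}\ell_i,\ \text{ each of degree at most }D.\tag{10}$$

Then $Z(S)\le Z_D(S)\le1$. We allow arbitrary products of the inequalities and require no certificate for $p\ge0$. So $Z_D$ is at least as tight as the usual sum of squares relaxation of degree $D$.

We transfer a known gap through our reduction, in the manner of Tulsiani [21].

**Result 4 (Grigoriev [9], Schoenebeck [20])** *For every constant $\gamma\ge1$ there is $\alpha>0$ with the following property. Choose $\gamma N$ equations $z_uz_vz_w=\pm1$ in $z\in\{-1,1\}^N$, with independent uniform triples and signs. With probability tending to one, there is a linear functional $\tilde E$ on functions of degree at most $\alpha N$ such that, within this degree, $\tilde E1=1$, $\tilde Ef^2\ge0$, and $\tilde E$ vanishes on all multiples of the equations.*

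**Theorem 3 (Unconditional lower bounds)** *For every $\eta\in(0,1)$ there is $c>0$ such that:*

**(a)** *In arbitrarily large dimensions $m$, there are polytopes $S$ with $O(m)$ inequalities for which*
$$Z(S)\le\frac{1+\eta}{\lambda m^j},\qquad\text{but}\qquad Z_D(S)=1\quad\text{for all }D\le cm.$$

**(b)** *Consider convex bodies that contain the unit ball and lie in $[-R,R]^m$, given only by a separation oracle. For large $m$, every randomized algorithm that has ratio $(1-\eta)\lambda m^j$ with probability at least $2/3$ makes at least $e^{cm}$ queries in the worst case.*

**Proof:** Choose $\varepsilon$ by Proposition 2(b) and $\delta$ by Proposition 3.

**(a)** Take an integer $t$ with $2^{2-t}\le\delta$. Put $\Sigma=\{-1,1\}^t$ and $\gamma=3t2^t$. Choose $\gamma N$ random triples of $N$ variables. On each triple, require the coordinatewise product of the three symbols to equal an independent uniform element of $\Sigma$.

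By the Chernoff bound, a fixed assignment satisfies more than $2^{1-t}\gamma N$ constraints with probability at most $e^{-tN}$. There are $2^{tN}$ assignments, so with probability tending to one none does.

Result 4 applies to each of the $t$ coordinates. Let $\tilde E$ be the tensor product of the $t$ functionals. It has the same three properties, since a Kronecker product of positive semidefinite matrices is positive semidefinite.

For a given constraint, the expected number of other occurrences of its variables is at most $9\gamma$. Delete all constraints containing a variable that occurs more than $h=36\gamma$ times, and ignore unused variables. Each constraint is deleted with probability at most $1/4$. So, with probability at least $1/2$, at least half remain.

Fix an outcome with all these properties. The remaining system has value at most $\delta$. Its polytope $S$ has dimension $m=\Theta(N)$ and lies in $K_\varepsilon$, which gives the bound on $Z(S)$.

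For each constraint $e$ and each $a\in\Sigma^3$, independently draw $y_{e,a}$ from a feasible law on $V_a$. For an assignment $z$, let $x(z,y)$ have blocks $x_e=y_{e,z|_e}$. Each block depends on $3t$ bits of $z$. Define
$$\Lambda f=E_y\,\tilde E_z\,f(x(z,y)).$$
For every fixed $z$, the vector $x(z,y)$ is feasible. Hence $\Lambda f=Ef$ whenever $\deg f\le n$.

Now fix $y$, and let $\ell_i$ be an inequality of $Q_u$. The function $F_i(z)=\ell_i(x(z,y))$ depends on a bounded number of bits. It is nonnegative whenever the constraints containing $u$ hold. Therefore $F_i$ equals the square of $\sqrt{\max(F_i,0)}$ plus multiples of those constraints' equations, all of bounded degree.

It follows that each term of (10) becomes a square plus multiples of the equations, of degree at most $CD$. If $D\le cm$, then $CD\le\alpha N$, so $\Lambda$ is nonnegative on that term. Thus $Ep-1=\Lambda(p-1)\ge0$, and $Z_D(S)=1$.

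**(b)** Let $V\subset R^m$ be the random set of Proposition 1. Put $S_0=K_\varepsilon$ and $S_1=\operatorname{conv}(K_\varepsilon\cup V)$. For large $m$, both bodies belong to the stated class. A correct output on $S_0$ is less than $1$. With probability $1-o(1)$, $V$ is a design, and then a correct output on $S_1$ is at least $1$.

The oracle for $S_0$ answers a query $y\notin S_0$ as follows. If $y$ is outside the cube, it returns a violated facet of the cube. Otherwise it returns the inequality $y'x\le\varepsilon\sqrt m\,|y|$. The oracle for $S_1$ gives the same answer whenever that answer is valid for $S_1$, and any valid answer otherwise.

Run the algorithm on $S_0$. Its queries are independent of $V$. By Hoeffding's inequality, each answer is invalid for $S_1$ with probability at most
$$m\binom{m+n}{n}\exp\left(-\frac{\varepsilon^2m}{2R^2}\right).$$
Suppose there are fewer than $e^{cm}$ queries, with $c<\varepsilon^2/(2R^2)$. Then the runs on $S_0$ and $S_1$ with the same random choices coincide with probability $1-o(1)$. The probability of an output below $1$ would be both at least $2/3$ and at most $1/3+o(1)$, which is impossible. □

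## 5 Conclusions

With two moments, the distance from the mean to a convex set determines the optimal probability bound. With the nondegenerate product moments considered here, of any fixed order $n\ge4$, it determines the bound within a factor $(\lambda+o(1))m^{\lfloor n/4\rfloor}$. Unless $P=NP$, no polynomial time algorithm lowers the constant $\lambda$. Neither do sum of squares relaxations of sublinear degree, nor subexponentially many separation queries.

The moments in these lower bounds are fixed and strictly feasible, so the difficulty comes from the set alone. It disappears, up to a constant factor, once the set is at distance of order $m^{1/4}$ from the mean. Our results are worst-case statements about upper bounds, and do not exclude better guarantees for special families of sets. They also leave open the corresponding threshold for lower bounds on the probability of a polytope.
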